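\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\def\1{\mathbf{1}}
\def\CC{{\mathbb C}}
\def\RR{{\mathbb R}}
\def\EE{{\mathbb E}}
\def\vecc{\mathbf{c}}
\def\MB{\mathcal{MB}}
\def\DM{\mathcal{DM}}
\def\cB{\mathcal{B}}

\begin{document}

\title{Existence of bargaining sets in Bel coalitional games with a common smooth utility: a characterization of constant absolute risk aversion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study when bargaining sets are guaranteed to exist if the worth of coalitions is uncertain. Agents sign contracts ex ante and rank them by Choquet expected utility. They share a non-vacuous belief function, for instance a fair coin, and a strictly increasing utility function $u$ on the whole real line, which is of class $C^3$ and is either affine or satisfies $u''<0$. We prove that the Mas-Colell bargaining set is nonempty for all superadditive games if and only if $u$ has constant absolute risk aversion. The same holds for the Davis--Maschler bargaining set, for which games with four agents already force this conclusion. When $u$ is real analytic, it also holds for the ex-ante bargaining set and the ex-ante strong bargaining set of Grabisch and Lorenzini, restricted to individually rational and Pareto optimal contracts. Counterexamples for the Mas-Colell set must be large when $u$ is nearly exponential: if absolute risk aversion varies within a factor $K$ with $K^6<n/(n-1)$, then this set is nonempty for every superadditive game with $n$ agents.
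\end{abstract}

\section{Introduction}\label{sec:intro}
A solution of a cooperative game is meant to say how the players will divide the proceeds of their cooperation. The core discards every division to which some coalition objects, and it is often empty. Bargaining sets discard a division only if an objection to it cannot be countered. Their main advantage over the core is that they exist: the bargaining sets of Davis and Maschler \cite{DM67} and of Mas-Colell \cite{MC89} are nonempty for every superadditive game with transferable utility (TU-game).

Cooperative games in which the worth of a coalition is uncertain go back to Charnes and Granot \cite{CG76}. Later models, in which agents have preferences over random payoffs, include those of Suijs and Borm \cite{SB99}, Ieong and Shoham \cite{IS08}, and Habis and Herings \cite{HH11}; see \cite{GLsurvey} for a survey. This literature is mostly concerned with the core. Granot \cite{Gr77} studied a bargaining set based on the probability that promised payoffs can be paid. Recently, Grabisch and Lorenzini \cite{GL26} introduced an ex-ante bargaining set for Bel coalitional games, in which priors are belief functions and objections are state-contingent contracts. Their agents evaluate a contract by the Choquet integral of its monetary payoff, so they may be averse to ambiguity but are neutral to risk. This leaves a basic question open: for which attitudes towards risk does the existence of bargaining sets survive uncertainty?

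Risk aversion leads to games with nontransferable utility (NTU-games), whose bargaining sets can be empty. This was shown by Peleg \cite{Pe63} for the Davis--Maschler set. For the Mas-Colell set, which contains it in superadditive non-levelled games \cite{Ho01}, Vohra \cite{Vo91} proved existence under a weak balancedness condition. Peleg and Sudh\"olter \cite{PS05} then obtained a superadditive counterexample from a voting paradox; see also \cite{HPS07}. These examples rest on specially designed conflicts between the players, and do not tell us what happens for a given preference shared by all of them. In the other direction, it is known which preferences make utility transferable \cite{Wi68,BV85,SW06}. This gives a sufficient condition for existence, but no reason to think that it is necessary. For comparison, exchange economies with convex preferences have a nonempty core whether or not utility is transferable.

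Our main result is that, for bargaining sets, the condition is necessary. Fix a non-vacuous prior and a strictly increasing $C^3$ utility function $u$ on $\RR$, either affine or with $u''<0$, both common to all agents. Then the Mas-Colell bargaining set is nonempty for all superadditive games if and only if $u$ is affine or exponential. Thus any wealth effect, however weak and even if confined to a short interval of wealth, destroys existence, and it does so with identical agents and a single fair coin. We obtain the same characterization for the Davis--Maschler set and, if $u$ is real analytic, for the two bargaining sets of \cite{GL26} restricted to imputations. Our second result is an existence theorem outside the TU case: the Mas-Colell set of a superadditive game with $n$ agents is nonempty when absolute risk aversion varies by a factor smaller than $(n/(n-1))^{1/6}$. In particular, no bound on the number of agents suffices to prove the characterization for this set.

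The counterexamples for the Mas-Colell set are built from an exchange economy, by giving a small bonus to each coalition that leaves out exactly one agent. A contract with no justified objection must then be close to a competitive equilibrium. This step is in the spirit of Ostroy's no-surplus characterization of competition \cite{Os80}. We choose the economy so that \emph{all} its equilibria display a form of the transfer paradox \cite{Ga74,BBH83}, and we turn the paradox into a justified objection.

Section~\ref{sec:prel} collects background material, and Section~\ref{sec:model} presents the model and states the characterization. The existence results are in Section~\ref{sec:exist}. Section~\ref{sec:binary} describes how a coalition shares a binary risk and settles the case of the Davis--Maschler set. Section~\ref{sec:MB} contains the main construction, which Section~\ref{sec:strict} extends to the ex-ante bargaining set.

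\section{Preliminaries}\label{sec:prel}
\subsection{Belief functions and Choquet expected utility}
Let $\Omega$ be a finite set of states. A {\it belief function} \cite{Sh76} is a set function $\nu(A)=\sum_{B\subseteq A}m_\nu(B)$, where $m_\nu$ is a probability distribution on the nonempty subsets of $\Omega$. The sets with positive mass are the {\it focal elements}. As in \cite{GL26}, we assume that they cover $\Omega$. The Choquet integral of $X\in\RR^\Omega$ is
\[
\CC_\nu(X)=\sum_{B}m_\nu(B)\min_{\omega\in B}X(\omega)=\min_{P\ge\nu}\EE_P(X),
\]
where $P$ ranges over the probability measures dominating $\nu$ (see \cite{Gr16}). Any way of distributing the mass of each focal element among its points gives such a $P$. In particular, one of them has full support.

We call $\nu$ {\it vacuous} if $m_\nu(\Omega)=1$. If $\nu$ is not vacuous, it has at least two focal elements, and a focal element $A$ that is minimal for inclusion satisfies $0<\nu(A)<1$.

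\begin{definition}
A function $u:\RR\to\RR$ is a {\it regular utility} if it is of class $C^3$, satisfies $u'>0$, and either is affine or satisfies $u''<0$ everywhere. It has {\it constant absolute risk aversion} (CARA) if $-u''/u'$ is constant.
\end{definition}

Up to a positive affine transformation, the CARA utilities are $t\mapsto t$ and $t\mapsto-e^{-a_0t}$ with $a_0>0$. Preferences are given by Choquet expected utility \cite{Sc89}, which we express through the {\it certainty equivalent}
\[
U(X)=u^{-1}\big(\CC_\nu(u\circ X)\big).
\]

\subsection{Coalitional games}
Let $N=\{1,\ldots,n\}$. Coalitions are nonempty subsets of $N$. For $x\in\RR^N$ we write $x_S$ for its restriction to $S$ and $x(S)=\sum_{j\in S}x_j$. The indicator of a set $S$ is $\1_S$, and $N\setminus i$ stands for $N\setminus\{i\}$. A TU-game $W:2^N\to\RR$, with $W(\emptyset)=0$, is {\it superadditive} if $W(S\cup S')\ge W(S)+W(S')$ for disjoint $S,S'$.

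We use one classical theorem, the nonemptiness of the kernel \cite{DM65,Sc69}. It says that a superadditive game $W$ admits a vector $x$, with $x(N)=W(N)$ and $x_j\ge W(\{j\})$ for all $j$, such that for all $k\ne l$
\begin{equation}\label{eq:kernel}
x_l>W(\{l\})\ \Longrightarrow\ \max_{S\ni l,\,S\not\ni k}\big(W(S)-x(S)\big)\ge\max_{S\ni k,\,S\not\ni l}\big(W(S)-x(S)\big).
\end{equation}

\section{Bel coalitional games with a utility function}\label{sec:model}
\subsection{Contracts and imputations}
\begin{definition}
A {\it $(u,\nu)$-game} consists of a set of agents $N$, all with prior $\nu$ and utility $u$, and of a TU-game $v_\omega$ on $N$ for each $\omega\in\Omega$. It is {\it superadditive} if every $v_\omega$ is superadditive.
\end{definition}

For affine $u$, these are the Bel coalitional games with a common prior of \cite{GL26}. We denote by $v(S)$ the random variable $\omega\mapsto v_\omega(S)$. A {\it feasible $S$-contract} is a family $(\vecc_j)_{j\in S}$ of elements of $\RR^\Omega$ with $\sum_{j\in S}\vecc_j\le v(S)$ in every state. As in \cite{GL26}, worths and payoffs may be of either sign. Put
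\[
V(S)=\{y\in\RR^S:\ \text{some feasible $S$-contract has } U(\vecc_j)\ge y_j \text{ for all } j\in S\}.
\]
By discarding sure amounts, each $y\in V(S)$ can be attained with equality. We may therefore identify contracts with their vectors of certainty equivalents. A vector $x\in V(N)$ is {\it Pareto optimal} if no other $y\in V(N)$ satisfies $y\ge x$. It is an {\it imputation} if it is Pareto optimal and {\it individually rational}, that is, $x_j\ge U(v(\{j\}))$ for all $j$.

\subsection{Bargaining sets}
The definitions in the literature differ in what they ask of objections and counterobjections. For Mas-Colell \cite{MC89} and Vohra \cite{Vo91}, an objection must benefit some members of a coalition and harm none. Ex-ante blocking in \cite{GL26} must benefit all of them, as in the variant of Shimomura \cite{Sh97}. For Davis and Maschler \cite{DM67}, objections are addressed by one agent to another.

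\begin{definition}
An {\it objection} to $x\in V(N)$ is a pair $(S,y)$ with $y\in\RR^N$, $y_S\in V(S)$, $y\ge x$, $y\ne x$, and $y_j=x_j$ for $j\notin S$. It is {\it strict} if $y_j>x_j$ for all $j\in S$. A coalition $S'$ {\it counterobjects} if some $z\in V(S')$ satisfies $z\ge y_{S'}$ and $z\ne y_{S'}$. An objection is {\it justified} if no coalition counterobjects.
\end{definition}

\begin{definition}
An imputation $x$ belongs to
\begin{itemize}
\item the {\it Mas-Colell bargaining set} $\MB$ if it has no justified objection;
\item the {\it ex-ante bargaining set} $\cB$ if it has no justified strict objection;
\item the {\it ex-ante strong bargaining set} $\cB^s$ if, for every strict objection $(S,y)$, some $S'\not\subseteq S$ counterobjects;
\item the {\it Davis--Maschler bargaining set} $\DM$ if, for every strict objection $(S,y)$ and all $k\in S$, $l\notin S$, there is a coalition $S'$ with $l\in S'$, $k\notin S'$ and $y_{S'}\in V(S')$.
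\end{itemize}
\end{definition}

Clearly $\MB\subseteq\cB$ and $\cB^s\subseteq\cB$. The sets $\cB$ and $\cB^s$ are those of \cite{GL26}, except that all feasible grand contracts are allowed there. Some restriction is needed for the existence of $\cB$ to be a meaningful question. Indeed, suppose that every feasible contract has a strict objection, and consider a contract that gives everybody a very negative sure amount. An objection by $S\ne N$ is countered by any single outsider, and an objection by $N$ is countered by assumption. Without any restriction, existence would thus hold for a trivial reason.

We can now state the characterization. Its proof occupies the rest of the paper.

\begin{theorem}\label{th:main}
Let $\nu$ be a non-vacuous belief function and $u$ a regular utility. The following are equivalent.
\begin{enumerate}
\item[(i)] $u$ has constant absolute risk aversion.
\item[(ii)] $\MB\ne\emptyset$ for every superadditive $(u,\nu)$-game.
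\item[(iii)] $\DM\ne\emptyset$ for every superadditive $(u,\nu)$-game.
\item[(iv)] $\DM\ne\emptyset$ for every superadditive $(u,\nu)$-game with four agents.
\end{enumerate}
If $u$ is real analytic, they are also equivalent to each of the following.
\begin{enumerate}
\item[(v)] $\cB\ne\emptyset$ for every superadditive $(u,\nu)$-game.
\item[(vi)] $\cB^s\ne\emptyset$ for every superadditive $(u,\nu)$-game.
\end{enumerate}
\end{theorem}

The vacuous prior has to be excluded, since it gives $U(X)=\min_\omega X(\omega)$ whatever $u$ is.

\section{Existence of the bargaining sets}\label{sec:exist}
We begin with the easy direction. It rests on the familiar fact that CARA makes utility transferable \cite{Wi68,SB99}.

\begin{proposition}\label{prop:cara}
If $u$ is CARA, then $\DM\cap\cB^s\ne\emptyset$ for every superadditive $(u,\nu)$-game.
\end{proposition}
\begin{proof}
Either $U=\CC_\nu$, or $U(X)=\min_{P\ge\nu}\big(-a_0^{-1}\log\EE_P(e^{-a_0X})\big)$. In both cases $U$ is concave and $U(X+t)=U(X)+t$ for $t\in\RR$. With $W(S)=|S|\,U(v(S)/|S|)$, it follows that
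\begin{equation}\label{eq:TU}
V(S)=\{y\in\RR^S: y(S)\le W(S)\}.
\end{equation}
Indeed, concavity gives one inclusion, and equal division followed by sure transfers gives the other. The game $W$ is superadditive, because $V(S)\times V(S')\subseteq V(S\cup S')$ for disjoint $S,S'$.

Take an imputation $x$ satisfying (\ref{eq:kernel}), a strict objection $(S,y)$, and $k\in S$, $l\notin S$. If $x_l=W(\{l\})$, then $y_l\in V(\{l\})$. Otherwise there is $S'$ containing $l$ but not $k$ with
\[
W(S')-x(S')\ge W(S)-x(S)\ge(y-x)(S)>(y-x)(S'),
\]
so that $W(S')>y(S')$. Hence $x\in\DM$. The second case occurs for at least one $l\notin S$, since otherwise $W(N)\ge W(S)+x(N\setminus S)>x(N)$. The corresponding $S'\not\subseteq S$ counterobjects, and so $x\in\cB^s$.
\end{proof}

For a given number of agents, the Mas-Colell set tolerates small wealth effects. The proof below is a quantitative version of the argument that places the least core of a TU-game in this set \cite{EHM99}, with an excess function in the spirit of Kalai \cite{Ka75}.

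\begin{theorem}\label{th:near}
Let $n\ge2$, and let $u$ be a regular utility with $a_0\le-u''/u'\le Ka_0$ on $\RR$, where $a_0\ge0$, $K\ge1$ and $K^6<n/(n-1)$. Then $\MB\ne\emptyset$ for every superadditive $(u,\nu)$-game with $n$ agents.
\end{theorem}
\begin{proof}
1. Let us first show that, for $X\in\RR^\Omega$ and $r\ge0$,
\begin{equation}\label{eq:shift}
U(X+Kr)\ge U(X)+r,\qquad U(X-r/K)\ge U(X)-r.
\end{equation}
This is clear if $a_0=0$, as $u$ is then affine. If $a_0>0$, then $e^{-Ka_0r}u'(t)\le u'(t+r)\le e^{-a_0r}u'(t)$. So $u$ is bounded above, and we may normalize $u(+\infty)=0$. Integrating gives $e^{-Ka_0r}|u(t)|\le|u(t+r)|\le e^{-a_0r}|u(t)|$. With $t=U(X)$, we obtain
\[
\CC_\nu(u(X+Kr))\ge e^{-Ka_0r}u(t)\ge u(t+r),\qquad
\CC_\nu(u(X-r/K))\ge e^{a_0r}u(t)\ge u(t-r),
\]
which is (\ref{eq:shift}).

2. Define the excess $e(S,x)$ as the largest $t\in\RR$ such that $v(S)-t$ can be divided with $U(\vecc_j)\ge x_j$ for all $j\in S$. For affine $u$ the maximum exists by (\ref{eq:TU}). Otherwise, the tangents of $u$ at $\pm1$ give constants $C$ and $\delta>0$ with $u(r)\le u'(0)r-\delta|r|+C$ for all $r$. For $P\ge\nu$ with full support, such a division satisfies
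\[
\sum_{j\in S}u(x_j)\le u'(0)\big(\EE_P(v(S))-t\big)-\delta\sum_{j\in S}\EE_P|\vecc_j|+C|S|,
\]
and the maximum exists by compactness. By (\ref{eq:shift}), for every $z\ge0$,
\begin{equation}\label{eq:lip}
z(S)/K\le e(S,x)-e(S,x+z)\le Kz(S).
\end{equation}
Thus $e(S,\cdot)$ is continuous and strictly decreasing in $x_S$. We have $x_S\in V(S)$ iff $e(S,x)\ge0$, a coalition $S'$ counterobjects to $(S,y)$ iff $e(S',y)>0$, and $x$ is Pareto optimal iff $e(N,x)=0$.

3. The individually rational vectors of $V(N)$ form a compact set, which is nonempty by superadditivity. Let $x$ minimize $\max_S e(S,x)$ on it. Raising $x$ does not increase any excess, so we may assume that $x$ is an imputation.

Suppose that $(S,x+z)$ is a justified objection, and let $S'$ be any coalition with maximal excess at $x$. Since $e(S',x+z)\le0\le e(S,x+z)$, (\ref{eq:lip}) gives
\[
Kz(S')\ge e(S',x)\ge e(S,x)\ge z(N)/K>0 .
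\]
Let $J=\{j:x_j>U(v(\{j\}))\}$. If $J\subseteq S'$, superadditivity would give $e(N,x)\ge e(S',x)>0$. Hence $J\not\subseteq S'$, and in particular $J\neq\emptyset$. Put $x^t=x+t(z-\eta\1_J)$ with $\eta=K^2z(N)/|J|$. For small $t>0$, the vector $x^t$ is individually rational, and (\ref{eq:lip}) yields
\begin{align*}
e(N,x^t)&\ge-tKz(N)+t\eta|J|/K=0,\\
e(S',x^t)-e(S',x)&\le-tz(S')/K+tK\eta(|J|-1)\le tz(N)\Big(K^3\,\frac{n-1}{n}-K^{-3}\Big)<0.
\end{align*}
So all maximal excesses decrease, which for small $t$ contradicts the choice of $x$.
\end{proof}

\begin{example}
Let $\nu$ be a fair coin and $u(t)=-e^{-t}-e^{-Kt}$ with $K>1$. This utility is real analytic, and its absolute risk aversion decreases from $K$ to $1$. By Theorem~\ref{th:near}, $\MB$ and $\cB$ are nonempty for all superadditive games with fewer than $K^6/(K^6-1)$ agents. By Theorem~\ref{th:main}, both are empty for some larger superadditive game, however close $K$ is to $1$.\hfill$\diamond$
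\end{example}

\section{Games with a binary risk}\label{sec:binary}
From now on $\nu$ is non-vacuous and $u$ is a regular utility that is not CARA. Then $u''<0$, and the {\it risk tolerance} $T=-u'/u''$ is a positive nonconstant $C^1$ function. A positive affine function on $\RR$ is constant, so $T$ is not affine. We fix $r,r'\in\RR$ with
\begin{equation}\label{eq:rr}
T'(r)>T'(r').
\end{equation}

\subsection{Efficient sharing of the risk}
Fix an event $A$ with $p=\nu(A)\in(0,1)$. Fix also $P\ge\nu$ with $P(A)=p$, obtained by placing outside $A$ the mass of each focal element not contained in $A$, and write $\EE=\EE_P$. The random variable
\[
\xi=\frac{\1_A-p}{\sqrt{p(1-p)}}
\]
has mean $0$ and variance $1$, and takes two values $\xi^+>0>\xi^-$. A {\it bundle} is a random variable $c=a+\zeta\xi$, and $c^+,c^-$ denote its values on $A$ and off $A$. If $\zeta\ge0$, then $\CC_\nu(u(c))=\EE(u(c))$.

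Define $G(\zeta,x)$ on $\RR^2$ by $\EE\big(u(G(\zeta,x)+\zeta\xi)\big)=u(x)$. By the implicit function theorem, $G$ is $C^3$ and $G_x>0$. Differentiating twice, with $c=G+\zeta\xi$ and $\kappa=u'(c^-)/u'(c^+)$, we find
\begin{equation}\label{eq:G}
G_\zeta=\frac{\sqrt{p(1-p)}\,(\kappa-1)}{p+(1-p)\kappa},\qquad
G_{\zeta\zeta}=-\frac{\EE\big(u''(c)(G_\zeta+\xi)^2\big)}{\EE(u'(c))}>0 .
\end{equation}
In particular $G(0,x)=x$, $G_\zeta(0,x)=0$ and $G_{\zeta\zeta}(0,x)=1/T(x)$.

Let $\zeta\to+\infty$ with $x$ fixed. Then $c^-\le x$, and $c^+\to+\infty$ because $u(-\infty)=-\infty$. If $u'(+\infty)=0$, then $\kappa\to\infty$. Otherwise $u(c^+)\to+\infty$, so $c^-\to-\infty$ and $\kappa\to u'(-\infty)/u'(+\infty)$. In both cases the limit does not depend on $x$. Hence $G_\zeta(\cdot,x)$ maps $[0,\infty)$ onto an interval $[0,s^*)$ independent of $x$, and $s^*\le1/\xi^+$ by (\ref{eq:G}).

We view $s\in[0,s^*)$ as a price of risk: the bundle $c=a+\zeta\xi$ costs $a-s\zeta=\EE((1-s\xi)c)$. Since $1-s\xi>0$, this cost is an average of $c^+$ and $c^-$ with positive weights. Define the {\it demand for risk} $h(s,x)$ by $G_\zeta(h(s,x),x)=s$, and the {\it expenditure}
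\[
I(s,x)=\min_{\zeta\in\RR}\big(G(\zeta,x)-s\zeta\big)\le x .
\]
The minimum is attained at $h(s,x)$, so the cheapest bundle with certainty equivalent $x$ is
\begin{equation}\label{eq:bundle}
c(s,x)=I(s,x)+h(s,x)(s+\xi).
\end{equation}
The functions $h$ and $I$ are $C^2$ on a neighborhood of $[0,s^*)\times\RR$, and
\[
h(0,x)=0,\quad h_s>0,\quad h_s(0,x)=T(x),\quad I(0,x)=x,\quad I_s=-h,\quad I_x>0 .
\]
Finally, put $\lambda=I_x$ and $g=h_x/\lambda$. Thus $\lambda$ is the marginal cost of certainty equivalent, and $g$ is the marginal propensity to take risk out of income.

\begin{lemma}\label{lem:demand}
\begin{enumerate}
\item[(a)] Each $I(s,\cdot)$ is an increasing bijection of $\RR$.
\item[(b)] For each $\bar s<s^*$ there is $C$ such that $|h(s,x)-h(s,x')|\le C|I(s,x)-I(s,x')|$ for all $s\in[0,\bar s]$ and $x,x'\in\RR$.
\item[(c)] We have $g(s,x)=s\hat g(s,x)$, where $\hat g$ is continuous and $\hat g(0,x)=T'(x)$. If $u$ is real analytic, so is $\hat g$. Moreover,
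\begin{equation}\label{eq:ratio}
\log\frac{\lambda(s,x)}{\lambda(s',x)}=\int_s^{s'}g(\theta,x)\,d\theta .
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
By (\ref{eq:G}), fixing $s$ fixes $u'(c^-)/u'(c^+)$. Hence the two values of $c(s,x)$ move in the same direction as $x$ varies, and so both increase with $x$. Now $I(s,x)$ is an average of these values, with weights bounded away from $0$ for $s\le\bar s$. As $c^+\ge x\ge I(s,x)$, we get (a). As $h=(c^+-c^-)/(\xi^+-\xi^-)$, we get (b).

For (c), since $h_x(0,x)=0$, take $\hat g(s,x)=\lambda(s,x)^{-1}\int_0^1h_{xs}(\theta s,x)\,d\theta$. Analyticity follows from the analytic implicit function theorem, and (\ref{eq:ratio}) follows from $\lambda_s=-h_x$.
\end{proof}

Consider a coalition with $v(S)=a+\zeta\xi$, where $\zeta\ge0$. For $y\in\RR^N$, let $s_S(y)$ be the unique solution of $\sum_{j\in S}h(s,y_j)=\zeta$ in $[0,s^*)$, and define the {\it deficit}
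\begin{equation}\label{eq:w}
w_S(y)=\max_{0\le s<s^*}\Big(\sum_{j\in S}I(s,y_j)+s\zeta-a\Big).
\end{equation}

\begin{lemma}\label{lem:deficit}
The maximum in (\ref{eq:w}) is attained at $s_S(y)$, and $y_S\in V(S)$ if and only if $w_S(y)\le0$. The function $w_S$ is $C^1$, with $\partial w_S/\partial y_j=\lambda(s_S(y),y_j)>0$ for $j\in S$. Also, $w_S(y)\ge y(S)-a$, with equality if $\zeta=0$.
\end{lemma}
\begin{proof}
The derivative of the maximand is $\zeta-\sum_{j\in S}h(s,y_j)$, which is decreasing and vanishes at $s_S(y)$. The function $s_S$ is $C^1$ by the implicit function theorem, and the formula for the partial derivatives follows. Taking $s=0$ gives the last assertion.

The bundles $c(s_S(y),y_j)$, $j\in S$, add up to $v(S)+w_S(y)$, so they form a feasible contract if $w_S(y)\le0$. Conversely, let $(\vecc_j)$ be feasible with $U(\vecc_j)\ge y_j$. Let $c_j$ be the conditional expectation of $\vecc_j$ given $\xi$ under $P$. This is a bundle, and Jensen's inequality gives $\EE(u(c_j))\ge\EE(u(\vecc_j))\ge u(y_j)$. Hence it costs at least $I(s,y_j)$, and for every $s$
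\[
\sum_{j\in S}I(s,y_j)\le\EE\Big((1-s\xi)\sum_{j\in S}\vecc_j\Big)\le a-s\zeta.\qedhere
\]
\end{proof}

In all the games below, every worth has the above form. Therefore $x$ is Pareto optimal iff $w_N(x)=0$, and $S'$ counterobjects to $(S,y)$ iff $w_{S'}(y)<0$. We abbreviate
\[
w_i=w_{N\setminus i},\qquad s_i=s_{N\setminus i}.
\]

\subsection{The Davis--Maschler bargaining set}
\begin{theorem}\label{th:DM}
If $\nu$ is non-vacuous and $u$ is regular and not CARA, there is a superadditive $(u,\nu)$-game with four agents and $\DM=\emptyset$.
\end{theorem}
\begin{proof}
Let $a=(0,0,r,r')$, $L=|r|+|r'|+2+\max|\xi|$ and $0<\epsilon\le1$. Put $v(S)=-L|S|$ for $|S|\le2$, and
\[
v(N)=a(N),\qquad v(N\setminus1)=a(N\setminus1)+\epsilon+\epsilon\xi,\qquad v(N\setminus i)=a(N\setminus i)+\epsilon\quad(i\ne1).
\]
The choice of $L$ makes this game superadditive. Its imputations form the compact set given by $x\ge-L$ and $x(N)=a(N)$. On this set $w_i(x)\ge a_i-x_i-\epsilon$, with equality for $i\ne1$. For $i=1$, giving all the risk to agent $2$ shows that the difference is at most $G(\epsilon,x_2)-x_2=O(\epsilon^2)$. So $\sum_iw_i(x)<0$ when $\epsilon$ is small.

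Suppose that $x\in\DM$. We claim that, for $k\ne l$,
\begin{equation}\label{eq:DMclaim}
y\ge x,\quad y_l=x_l,\quad w_l(y)<0\quad\Longrightarrow\quad w_k(y)<0 .
\end{equation}
Indeed, raising slightly all coordinates of $y$ except $y_l$ gives a strict objection $(N\setminus l,y')$. Since $w_l(x)<0$, we have $x_l>a_l-\epsilon>-L$. Hence no coalition of size at most $2$ containing $l$ can attain $y'$. So $N\setminus k$ must attain it, and $w_k(y)<w_k(y')\le0$.

Taking $y=x$ shows that all $w_i(x)$ are negative. Thus $x_i>a_i-\epsilon$ for all $i$, so $x=a+O(\epsilon)$ and $w_2(x)=O(\epsilon)$. Consider the quadrant $y_1=x_1$, $y_2=x_2$, $y_3>x_3$, $y_4>x_4$. By (\ref{eq:DMclaim}), $w_1$ and $w_2$ are negative at the same points of it. Being continuous and strictly increasing there, they have the same zeros, namely the open segment $y_3+y_4=x_3+x_4-w_2(x)$. Differentiating $w_1$ along this segment gives $\lambda(s,y_3)=\lambda(s,y_4)$, where $0<s=s_1(y)\le G_\zeta(\epsilon,y_3)$. As $\lambda(0,\cdot)=1$, (\ref{eq:ratio}) yields
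\[
\int_0^s\theta\big(\hat g(\theta,y_3)-\hat g(\theta,y_4)\big)\,d\theta=0 .
\]
But $(s,y_3,y_4)\to(0,r,r')$ as $\epsilon\to0$, so the integral is positive for small $\epsilon$ by (\ref{eq:rr}). This is a contradiction.
\end{proof}

\section{Emptiness of the Mas-Colell bargaining set}\label{sec:MB}
By Theorem~\ref{th:near}, no construction with a fixed number of agents can work for $\MB$ and all $u$. We amplify the wealth effect (\ref{eq:rr}) through a large market.

\subsection{An exchange economy}
The economy has five types of agents. Type $k$ has weight $\mu_k>0$ and endowment $a_k+\zeta_k\xi$, where $\sum_k\mu_k=1$ and $\bar\zeta=\sum_k\mu_k\zeta_k>0$. An {\it equilibrium} is a point $(s,x_1,\ldots,x_5)\in[0,s^*)\times\RR^5$ such that
\begin{equation}\label{eq:equil}
I(s,x_k)=a_k-s\zeta_k\quad(k=1,\ldots,5),\qquad\sum_k\mu_kh(s,x_k)=\bar\zeta .
\end{equation}
At an equilibrium we write
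\[
g_k=g(s,x_k),\qquad q_k=\zeta_k-h(s,x_k),\qquad\sigma=\sum_k\mu_kh_s(s,x_k).
\]
Here $q_k$ is the amount of risk that type $k$ sheds, and $\sigma$ is the aggregate substitution effect.

We need income effects that exceed $\sigma$. It is easy to obtain this at one equilibrium, but strong income effects tend to create other equilibria, and we need it at all of them. The next lemma solves this problem in the limit of a small aggregate risk, by tuning the economy so that aggregate demand is stationary wherever it meets supply.

\begin{lemma}\label{lem:tune}
There are positive weights $\mu_k$ with sum $1$ and $\mu_1=\mu_2=:\mu$, real numbers $a_k$, pairwise distinct real numbers $Z_k$ $(k=1,\ldots,5)$, and $\gamma>0$, with the following properties. We have $Z_1=-Z_2=:Z$, $a_5=Z_5=0$ and $\sum_k\mu_kZ_k=0$, and every solution $t\ge0$ of
\begin{equation}\label{eq:limit}
t\sum_k\mu_kT(a_k-tZ_k)=\gamma
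\end{equation}
satisfies
\begin{equation}\label{eq:limitpar}
\mu tZ\big(T'(a_1-tZ_1)-T'(a_2-tZ_2)\big)>\sum_k\mu_kT(a_k-tZ_k).
\end{equation}
\end{lemma}
\begin{proof}
We may normalize the weights at the end, by dividing them and $\gamma$ by the same number. Let $M$ be an upper bound for $T(r)+T(r')+T(r'-\delta)+T(r+\delta)$ over $\delta\in[0,1]$. By (\ref{eq:rr}), we can choose $\delta\in(0,1]$ such that
\begin{equation}\label{eq:delta}
T'(r+t\delta)>T'(r'-t\delta)\qquad(0\le t\le M+1).
\end{equation}
Give weight $1$ to each of the four types
\[
(a_1,Z_1)=(r+Z,Z),\quad(a_2,Z_2)=(r'-Z,-Z),\quad(a_3,Z_3)=(r',\delta),\quad(a_4,Z_4)=(r,-\delta),
\]
and put $F_0(t)=t\sum_{k\le4}T(a_k-tZ_k)$. Then $F_0(1)\le M$, and $F_0'(1)$ equals $-Z(T'(r)-T'(r'))$ plus a term independent of $Z$. Choose $Z>1$ so that $F_0'(1)<-1$.

Since $F_0\ge0$ on $[0,\infty)$, the function $F_0(t)+t$ attains its minimum over $[1,\infty)$ at some $t_1$, and $t_1\le F_0(1)+1\le M+1$. Let $t_0$ minimize $F_0'$ on $[0,t_1]$, and put $\eta=-F_0'(t_0)>1$. We have $t_0>0$ because $F_0'(0)>0$. Give the fifth type the weight $\eta/T(0)$, so that the left side of (\ref{eq:limit}) is $F(t)=F_0(t)+\eta t$. Put $\gamma=F(t_0)>0$.

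The function $F$ is nondecreasing on $[0,t_1]$. For $t>t_1$ we have $F(t)=(F_0(t)+t)+(\eta-1)t>F(t_1)$. So the solutions of $F(t)=\gamma$ form a subinterval of $(0,t_1]$ containing $t_0$. Whether or not this interval reduces to $t_0$, the derivative $F'$ vanishes on it. The equation $F'(t)=0$ reads
\[
tZ\big(T'(a_1-tZ_1)-T'(a_2-tZ_2)\big)=\sum_k\mu_kT(a_k-tZ_k)+t\delta\big(T'(r+t\delta)-T'(r'-t\delta)\big),
\]
and (\ref{eq:delta}) gives (\ref{eq:limitpar}).
\end{proof}

\begin{proposition}\label{prop:economy}
With the data of Lemma~\ref{lem:tune}, put $\zeta_k=Z_k/\rho+\rho\gamma$, so that $\bar\zeta=\rho\gamma$. For all sufficiently small $\rho>0$:
\begin{enumerate}
\item[(a)] every equilibrium satisfies
\begin{equation}\label{eq:paradox}
\mu(g_1-g_2)q_1>\sigma\qquad\text{and}\qquad\mu(g_2-g_1)q_2>\sigma;
\end{equation}
\item[(b)] the difference between the endowments of two distinct types takes a positive and a negative value;
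\item[(c)] if $s\in[0,s^*)$ and $h(s,x)\le4\bar\zeta$ for some $x$, then $\hat g(s,\cdot)$ is not constant.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) Suppose that (\ref{eq:paradox}) fails along a sequence of equilibria with $\rho\to0$. All demands for risk are nonnegative, so $h(s,x_5)\le\rho\gamma/\mu_5$. Also $I(s,x_5)=-s\rho\gamma$, and $s$ is bounded. By (\ref{eq:bundle}), $c(s,x_5)\to0$, so $x_5\to0$. Consequently $s=G_\zeta(h(s,x_5),x_5)=O(\rho)$.

Along a subsequence, $s/\rho\to t\ge0$. Then $I(s,x_k)\to a_k-tZ_k$. The increasing functions $I(s,\cdot)$ converge pointwise to the identity, so $x_k\to a_k-tZ_k$. Dividing the last equation in (\ref{eq:equil}) by $\rho$ shows that $t$ solves (\ref{eq:limit}). Moreover,
\[
g_k/\rho\to tT'(a_k-tZ_k),\qquad\rho q_k\to Z_k,\qquad\sigma\to\sum_k\mu_kT(a_k-tZ_k).
\]
So in both inequalities (\ref{eq:paradox}), the two sides converge to those of the strict inequality (\ref{eq:limitpar}). This is a contradiction.

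(b) The difference is $a_k-a_l+(Z_k-Z_l)\xi/\rho$, and $Z_k\ne Z_l$.

(c) By (\ref{eq:rr}), there is $s_0\in(0,s^*)$ with $\hat g(s,r)>\hat g(s,r')$ for all $s\le s_0$. Suppose that $\hat g(s,\cdot)$ is constant, so that $s>s_0$. Then $h(s,\cdot)$ is an affine function of $I(s,\cdot)$. It is positive and $I(s,\cdot)$ ranges over $\RR$, so it is constant. Hence $h(s,x)=h(s,0)>h(s_0,0)$ for all $x$. It suffices to take $4\rho\gamma\le h(s_0,0)$.
\end{proof}

We fix such a $\rho$. Parts (b) and (c) are used only in Section~\ref{sec:strict}.

Condition (\ref{eq:paradox}) can be read as a transfer paradox. Suppose that we want, to first order, to raise the real income of type $1$ by one unit, to lower that of type $2$ by one unit, and to leave the others unchanged. The price must move by $\Delta s=-\mu(g_1-g_2)/\sigma$. The transfers to be paid to types $1$ and $2$ are then $1+q_1\Delta s<0$ and $-1+q_2\Delta s>0$. The type that gains is a donor, and the type that loses is a recipient.

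\subsection{The associated games}
Partition $N=\{1,\ldots,n\}$ into $N_1,\ldots,N_5$, in such a way that $|N_k|/n\to\mu_k$ as $n\to\infty$. Give agent $j\in N_k$ the endowment
\[
b_j=\alpha_j+\beta_j\xi,\qquad\alpha_j=a_k,\qquad\beta_j=\zeta_k+j/n^2 .
\]
Fix $L$, independent of $n$, with $|b_j|\le L-1$ for all $j$ and in every state. With $\epsilon=n^{-1/2}$, define the game $\Gamma_n$ by
\begin{equation}\label{eq:game}
v(N)=\sum_{j\in N}b_j,\qquad v(N\setminus i)=\sum_{j\ne i}b_j+\epsilon,\qquad v(S)=-L|S|\quad(|S|\le n-2).
\end{equation}
It is superadditive for $n\ge4$, because $v(S)\ge-L|S|$ for every $S$ and $b_i\ge\epsilon-L$.

In what follows $n$ is large. All constants, and all estimates $O(\cdot)$ and $o(\cdot)$, are uniform in the agents and the vectors considered. For $|S|\ge n-1$ we have $\beta(S)=n\bar\zeta+o(n)>0$, so Lemma~\ref{lem:deficit} applies to every coalition. Put
\[
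d_j(s,y)=I(s,y_j)-\alpha_j+s\beta_j,
\]
the amount by which the expenditure of $j$ exceeds the value of $b_j$. Then
\[
w_N(y)=\max_s\sum_{j}d_j(s,y),\qquad w_i(y)=\max_s\sum_{j\ne i}d_j(s,y)-\epsilon .
\]
Evaluating each maximand at the maximizer of the other gives, for every $y$,
\begin{equation}\label{eq:sandwich}
-d_i(s_N(y),y)\le w_i(y)+\epsilon-w_N(y)\le-d_i(s_i(y),y).
\end{equation}

Call $y$ {\it admissible} if $y\ge-L$ and at least $n/3$ of its coordinates are smaller than $3L+1$. An imputation $x$ satisfies $x\ge-L$ and $x(N)\le\alpha(N)\le nL$. So at least $n/2$ of its coordinates are at most $3L$, and it is admissible.

Let $y$ be admissible and $|S|\ge n-1$. The nonnegative demands $h(s_S(y),y_j)$, $j\in S$, add up to $\beta(S)$. Hence some $j\in S$ with $y_j<3L+1$ has demand at most $\beta(S)/(n/3-1)\le4\bar\zeta$. Therefore
\begin{equation}\label{eq:sbar}
s_N(y),\ s_i(y)\ \le\ \bar s:=\max_{-L\le x\le3L+1}G_\zeta(4\bar\zeta,x)\ <\ s^* .
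\end{equation}
By compactness, there is $c_0>0$ such that $H_i(s)=\sum_{j\ne i}(h(s,y_j)-\beta_j)$ satisfies
\begin{equation}\label{eq:slope}
H_i'(s)=\sum_{j\ne i}h_s(s,y_j)\ge c_0n\qquad(0\le s\le\bar s).
\end{equation}
Since $H_i(s_i(y))=0$ and $H_i(s_N(y))=\beta_i-h(s_N(y),y_i)$, there is $s'$ between these two prices with
\begin{equation}\label{eq:gap}
s_N(y)-s_i(y)=\frac{\beta_i-h(s_N(y),y_i)}{H_i'(s')} .
\end{equation}
Finally, choose $L_1$ with $I(\bar s,L_1)\ge L$. We have $|\alpha_j-s\beta_j|\le L-1$, and $I$ is nonincreasing in $s$. So there is $C_0>0$ such that, for $s\in[0,\bar s]$,
\begin{equation}\label{eq:dbounds}
y_j\ge-L\ \Longrightarrow\ d_j(s,y)\ge-C_0,\qquad\quad y_j\ge L_1\ \Longrightarrow\ d_j(s,y)\ge1 .
\end{equation}

\subsection{Construction of justified objections}
\begin{definition}
A {\it witness} against an imputation $x$ of $\Gamma_n$ is a pair $(R,y)$ such that
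\begin{enumerate}
\item[(W1)] $y_j>x_j$ for $j\in R$, and $y_j=x_j$ for $j\notin R$;
\item[(W2)] $w_j(y)>0$ for all $j\in R$, and $\min_{i\in N}w_i(y)=0$;
\item[(W3)] $y$ is admissible, $|R|\ge\sqrt n$, and $y_j<L_1+1$ for all $j\in R$ except at most one.
\end{enumerate}
\end{definition}

If $(R,y)$ is a witness and $w_i(y)=0$, then $i\notin R$, so $(N\setminus i,y)$ is an objection. It is justified: we have $w_N(y)>0$, all $w_l(y)$ are nonnegative, and $w_S(y)=y(S)+L|S|\ge0$ for $|S|\le n-2$. The full strength of (W3) is needed only in the next section.

\begin{proposition}\label{prop:witness}
For all sufficiently large $n$, every imputation of $\Gamma_n$ admits a witness.
\end{proposition}
\begin{proof}
Suppose that, for infinitely many $n$, some imputation $x$ admits none. We work along this sequence. Put $s=s_N(x)$ and $d_j=d_j(s,x)$. Pareto optimality gives $\sum_jd_j=0$.

\medskip
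1. Let us show that no coalition $N\setminus i$ has much to gain:
\begin{equation}\label{eq:small}
w_i(x)\ge-O(n^{-1/4})\qquad(i\in N).
\end{equation}
Let $R$ consist of $\lceil\sqrt n\rceil$ agents with the smallest values $d_j$. By (\ref{eq:dbounds}),
\[
(n-|R|)\max_{j\in R}d_j\le\sum_{j\notin R}d_j=-\sum_{j\in R}d_j\le C_0|R| .
\]
So $d_j\le O(n^{-1/2})$ for $j\in R$. For these agents, (\ref{eq:dbounds}) gives $x_j<L_1$ and (\ref{eq:sandwich}) gives $w_j(x)\ge-O(n^{-1/2})$.

Put $x'=x+n^{-3/4}\1_R$. The segment from $x$ to $x'$ consists of admissible vectors. On it, the derivatives $\partial w_i/\partial y_j$ for $j\in R\setminus i$ lie between two positive constants. Hence, for every $i$, the difference $w_i(x')-w_i(x)$ lies between two positive constant multiples of $n^{-1/4}$. In particular $w_j(x')>0$ for all $j\in R$.

Suppose that $\min_iw_i(x')\le0$. Raise one coordinate $j_0\in R$ of $x'$. This leaves $w_{j_0}$ unchanged and makes every other $w_i$ increase continuously to $+\infty$, by Lemma~\ref{lem:deficit}. Stopping when $\min_iw_i=0$ gives a witness, contrary to our assumption. Therefore all $w_i(x')$ are positive, and (\ref{eq:small}) follows.

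\medskip
2. Let us show that $x$ is close to an equilibrium. By (\ref{eq:sandwich}) and (\ref{eq:small}), $d_i(s_i(x),x)\le O(n^{-1/4})$ for every $i$. So all coordinates of $x$ lie in $[-L,L_1)$, by (\ref{eq:dbounds}). Then (\ref{eq:slope}) and (\ref{eq:gap}) give $s_i(x)-s=O(1/n)$, and (\ref{eq:sandwich}) becomes
\[
w_i(x)=-d_i-\epsilon+O(1/n).
\]
As $\sum_id_i=0$ and $\epsilon=n^{-1/2}$, this implies
\begin{equation}\label{eq:blocked}
\min_iw_i(x)<0 .
\end{equation}
It also implies $\max_id_i\le O(n^{-1/4})$, and hence $\sum_i|d_i|=O(n^{3/4})$. Call $j$ {\it typical} if $|d_j|\le n^{-1/8}$. All but $o(n)$ agents are typical.

Pass to a subsequence on which $s\to s^\circ\in[0,\bar s]$. Using Lemma~\ref{lem:demand}(a), define $x_k^\circ$ by $I(s^\circ,x_k^\circ)=a_k-s^\circ\zeta_k$. Then $x_j\to x^\circ_k$ uniformly over the typical agents $j\in N_k$. All coordinates of $x$ are bounded, so we can pass to the limit in $\frac1n\sum_jh(s,x_j)=\frac1n\beta(N)$. It follows that $(s^\circ,x_1^\circ,\ldots,x_5^\circ)$ is an equilibrium. Let $g_k,q_k,\sigma$ refer to it. They satisfy (\ref{eq:paradox}).

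\medskip
3. We compare two ways of raising $x$. For $k=1,2$, let $B_k$ be the set of typical agents of $N_k$, so that $|B_k|/n\to\mu$. For $\tau\in[0,1]$, define
\[
y^k(\tau)=x+t_k(\tau)\1_{B_k}\qquad\text{by}\qquad w_N(y^k(\tau))=\tau .
\]
On $[0,1)$, the derivative of $t\mapsto w_N(x+t\1_{B_k})$ is at least a positive constant times $n$. So $t_k$ is well defined, increasing and $C^1$, with $t_k(0)=0$ and $t_k=O(1/n)$. The vectors $y=y^k(\tau)$ are admissible and have all their coordinates below $L_1+1$. Lemma~\ref{lem:deficit} gives, for every $i\in N$,
\begin{equation}\label{eq:deriv}
\frac{d}{d\tau}w_i(y^k(\tau))=\frac{\sum_{j\in B_k\setminus i}\lambda(s_i(y),y_j)}{\sum_{j\in B_k}\lambda(s_N(y),y_j)} .
\end{equation}
This ratio is bounded below by a positive constant. By (\ref{eq:small}) and (\ref{eq:blocked}), there is therefore a unique $\tau_k\in(0,1)$ with $\min_iw_i(y^k(\tau_k))=0$.

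Let us evaluate (\ref{eq:deriv}) more precisely when $i\in B_l$, $l\in\{1,2\}$. Passing from $x$ to $y$ changes the total demand at price $s$ by $O(1)$. So $s_N(y)=s+O(1/n)$ by (\ref{eq:slope}). In (\ref{eq:gap}), the numerator tends to $q_l$ and $H_i'(s')/n\to\sigma$. Hence $n(s_N(y)-s_i(y))\to q_l/\sigma$. By (\ref{eq:ratio}), for $j\in B_k$,
\[
\frac{\lambda(s_i(y),y_j)}{\lambda(s_N(y),y_j)}=1+\frac1n\Big(\frac{g_kq_l}{\sigma}+o(1)\Big).
\]
If $k=l$, the term $j=i$ is missing from the numerator of (\ref{eq:deriv}), and it represents a fraction $(1+o(1))/(\mu n)$ of the denominator. Thus, uniformly in $\tau\in[0,1]$ and $i\in B_l$,
\[
\frac{d}{d\tau}w_i(y^k(\tau))=1+\frac1n\Big(\frac{g_kq_l}{\sigma}-\frac{\1_{\{k=l\}}}{\mu}+o(1)\Big).
\]

\medskip
4. Write $\{k,l\}=\{1,2\}$ with $\tau_l\ge\tau_k$. For $i\in B_l$, the last formula and (\ref{eq:paradox}) give
\[
\frac{d}{d\tau}\Big(w_i(y^l(\tau))-w_i(y^k(\tau))\Big)=\frac1n\Big(\frac{(g_l-g_k)q_l}{\sigma}-\frac1\mu+o(1)\Big)>0
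\]
for large $n$. Both paths start at $x$ and $\tau_l>0$, so
\[
w_i(y^l(\tau_l))>w_i(y^k(\tau_l))\ge w_i(y^k(\tau_k))\ge0\qquad(i\in B_l).
\]
Hence $(B_l,y^l(\tau_l))$ is a witness against $x$, a contradiction.
\end{proof}

As a witness yields a justified objection, we have proved the following.

\begin{theorem}\label{th:MB}
Let $\nu$ be non-vacuous and $u$ regular and not CARA. For all sufficiently large $n$, the superadditive game $\Gamma_n$ has $\MB=\emptyset$.
\end{theorem}

Two comments are in order. First, each state game of $\Gamma_n$ is within $n^{-1/2}$ of a game with a nonempty core: without the bonus $\epsilon$, the endowments would be in the core in every state.

Second, the theorem remains true if individual rationality is not required. Let $x$ be Pareto optimal with $D=\{j:x_j<-L\}\ne\emptyset$, and put $x'_j=\max(x_j,-L)$. Then $w_N(x')>0$. For $j\in D$ we have $d_j(\cdot,x')\le-1$, so $w_j(x')>0$ by (\ref{eq:sandwich}). If $\min_iw_i(x')\le0$, raising one member of $D$ as in step 1 gives a justified objection. Otherwise $|D|\le n-2$, since each $N\setminus i$ can pay $-L$ to all its members, and $(D,x')$ is a justified objection.

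\section{Emptiness of the ex-ante bargaining set}\label{sec:strict}
To obtain a strict objection from a witness $(R,y)$, the objecting coalition $N\setminus i$ has to give something to each of its members. This is a real obstacle when $w_l(y)=0$ for a second agent $l$, because paying $l$ may enable $N\setminus l$ to counterobject. We show that such ties can be broken. The reason is that tied coalitions never price risk in the same way.

\begin{lemma}\label{lem:tie}
Let $n$ be large, $y$ admissible, and $w_i(y)=w_l(y)$ with $i\ne l$. Then $0<|s_i(y)-s_l(y)|\le O(1/n)$.
\end{lemma}
\begin{proof}
We omit $y$ from the notation. We have
\[
w_l+\epsilon\ge\sum_{j\ne l}d_j(s_i)=w_i+\epsilon+d_i(s_i)-d_l(s_i),
\]
so $d_i(s_i)\le d_l(s_i)$. Symmetrically, $d_l(s_l)\le d_i(s_l)$. Hence $d_i(s')=d_l(s')$ for some $s'$ between $s_i$ and $s_l$. Then $|I(s',y_i)-I(s',y_l)|\le2L$, and Lemma~\ref{lem:demand}(b) shows that
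\[
H_i(s')-H_l(s')=\big(h(s',y_l)-\beta_l\big)-\big(h(s',y_i)-\beta_i\big)
\]
is bounded. The increasing functions $H_i$ and $H_l$ vanish at $s_i$ and $s_l$ respectively, so $H_i(s')H_l(s')\le0$. By (\ref{eq:slope}),
\[
c_0n|s_i-s_l|\le|H_i(s')|+|H_l(s')|=|H_i(s')-H_l(s')|=O(1).
\]

Suppose that $s_i=s_l=s'$. Then $H_i(s')=H_l(s')=0$, so $h(s',y_i)-\beta_i=h(s',y_l)-\beta_l$. By (\ref{eq:bundle}),
\[
c(s',y_j)-b_j=d_j(s')+\big(h(s',y_j)-\beta_j\big)(s'+\xi)
\]
is the same for $j=i$ and $j=l$. Thus $b_i-b_l=c(s',y_i)-c(s',y_l)$. Both values of $c(s',x)$ increase with $x$, as seen in the proof of Lemma~\ref{lem:demand}, so the right side does not change sign. The left side does. For agents of different types this follows from Proposition~\ref{prop:economy}(b) when $n$ is large, and for agents of the same type it equals $(i-l)\xi/n^2$. This is a contradiction.
\end{proof}

\begin{theorem}\label{th:strict}
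Let $\nu$ be non-vacuous and $u$ regular, real analytic and not CARA. For all sufficiently large $n$, the game $\Gamma_n$ has $\cB=\emptyset$.
\end{theorem}
\begin{proof}
1. Suppose that an imputation $x$ has a witness $(R,y)$ with $w_i(y)=0$ for exactly one $i$. Add a small positive amount to $y_j$ for every $j\notin R\cup\{i\}$, and adjust one coordinate in $R$ so as to keep $w_i=0$. The inequalities $y_j>x_j$ for $j\in R$ and $w_l>0$ for $l\ne i$ are preserved. We obtain a justified strict objection by $N\setminus i$. So it suffices to prove that, for large $n$, every imputation has such a witness. Assume that this fails for infinitely many $n$.

\medskip
2. Take an imputation for which it fails, and a witness $(R,y)$ given by Proposition~\ref{prop:witness}. Choose $j_0\in R$ such that $y_j<L_1+1$ on $R'=R\setminus j_0$. We keep the coordinates outside $R$ fixed. For each $i$ with $w_i(y)=0$ we have $i\notin R$, so the equation $w_i=0$ locally defines $y_{j_0}$ as a $C^1$ function $\varphi_i$ of $y_{R'}$. Let $y_{R'}$ vary in a small open ball, and put $y_{j_0}=\max_i\varphi_i(y_{R'})$. This gives again a witness, at which $w_i$ vanishes exactly when $\varphi_i$ attains the maximum.

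By assumption, the maximum is always attained at least twice. So the ball is covered by the finitely many relatively closed sets on which two given functions $\varphi_i,\varphi_l$ both attain it. One of these sets has an interior point, which we may choose with pairwise distinct coordinates. Call the corresponding witness $(R,y)$ again. At this point $\varphi_i$ and $\varphi_l$ have the same gradient. Writing $s_i=s_i(y)$ and $s_l=s_l(y)$, this means that
\[
\frac{\lambda(s_i,y_j)}{\lambda(s_i,y_{j_0})}=\frac{\lambda(s_l,y_j)}{\lambda(s_l,y_{j_0})}\qquad(j\in R').
\]
By Lemma~\ref{lem:tie}, $s_i\ne s_l$. By (\ref{eq:ratio}), the function
\[
\psi_n(z)=\int_{s_i}^{s_l}\theta\,\hat g(\theta,z)\,d\theta\Big/\int_{s_i}^{s_l}\theta\,d\theta
\]
takes the same value at all the points $y_j$, $j\in R'$. These are at least $\sqrt n-1$ distinct points of $[-L,L_1+1]$.

\medskip
3. By Lemma~\ref{lem:tie}, along a subsequence $s_i$ and $s_l$ converge to the same $s^\circ\in[0,\bar s]$. The function $\psi_n$ is a weighted average of the functions $\hat g(\theta,\cdot)$ with $\theta$ between $s_i$ and $s_l$. So each derivative of $\psi_n$ converges uniformly on $[-L,L_1+1]$ to the corresponding derivative of $\hat g(s^\circ,\cdot)$.

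By the pigeonhole principle, there are subintervals whose lengths tend to $0$ and which contain a number of the points $y_j$, $j\in R'$, tending to infinity. Along a further subsequence they shrink to a point $z^\circ$. By Rolle's theorem, for each fixed $m\ge1$ and all large $n$, the $m$-th derivative of $\psi_n$ has a zero in the subinterval. Hence all derivatives of positive order of $\hat g(s^\circ,\cdot)$ vanish at $z^\circ$. Being real analytic on $\RR$, this function is constant.

On the other hand, since $s^\circ\le\bar s$, the definition (\ref{eq:sbar}) gives $h(s^\circ,z)\le4\bar\zeta$ for some $z$. This contradicts Proposition~\ref{prop:economy}(c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
If (i) holds, Theorem~\ref{th:near} with $K=1$ gives (ii), the case of one agent being trivial. Proposition~\ref{prop:cara} gives (iii)--(vi), since $\cB^s\subseteq\cB$. If (i) fails, then (iii) and (iv) fail by Theorem~\ref{th:DM}, and (ii) fails by Theorem~\ref{th:MB}. If moreover $u$ is real analytic, (v) and (vi) fail by Theorem~\ref{th:strict}.
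\end{proof}

\section{Conclusion}
For agents with a common regular utility and a common non-vacuous prior, the Mas-Colell and Davis--Maschler bargaining sets exist in all superadditive games exactly when absolute risk aversion is constant, in which case utility is transferable. For real analytic utilities, the same is true of the ex-ante bargaining set and its strong version, taken within the imputations. The answer does not depend on the prior: ambiguity alone never causes nonexistence, whereas any wealth effect does. Since the counterexamples use identical agents and a single event, allowing heterogeneous agents or richer uncertainty cannot restore a general existence theorem.

Several questions remain open. We do not know whether analyticity can be removed from Theorem~\ref{th:strict}, or whether the characterization extends to concave utilities with kinks. Theorem~\ref{th:near} bounds the size of a counterexample from below, while our construction gives no explicit upper bound. Finally, we have used the fact that payoffs may be of either sign. Under limited liability, power utilities also make utility transferable \cite{SW06}, and it would be interesting to know whether the Mas-Colell bargaining set then exists on a strictly larger domain.

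\end{document}
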